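\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dF}{d_{\mathrm{Fr}}}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Tr}{Tr}

\title{Empirical Finsler Action Minimizers:\\
A Short Proof of Consistency by Joint Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first two local moments of a Markov transition graph define a Randers metric. Canova and Fleck proved that, when the graph discretizes a diffusion, the action of this metric converges uniformly on a compact path class to the geometric Freidlin--Wentzell action, and that the minimizers converge as well. We give a shorter proof under the same hypotheses. We treat the sample size as a variable that may equal infinity, and check at a single point that the smoothed moments are jointly continuous in sample size and position. Each conclusion then says that an open set containing a compact slice contains the nearby slices. No intermediate uniform estimate and no action gap is needed. The proof also covers approximate and non-unique minimizers.
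\end{abstract}

\section{Introduction}

A single-cell experiment records which states cells occupy, but not the paths between them. What is known about the dynamics is often summarized by a Markov matrix on the observed cells. Canova and Fleck \cite{CF} turn such a matrix into a directed metric and use its geodesics as interpolants for flow matching. Their main theorem \cite[Theorem~2, stated formally as Theorem~18]{CF} justifies this choice: if the matrix discretizes a diffusion, the empirical geodesics approach the minimum-action curve of Freidlin--Wentzell (FW) theory.

Their proof is elementary but has many stages. It establishes uniform convergence successively for the smoothed moments, the regularized diffusion tensor, its inverse, the metric and the action. It then shows that curves far from the limiting minimizer are separated from it by a positive action gap, and compares this gap with the uniform error.

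In this note we regard the limit problem as the member $N=\infty$ of the family of empirical problems, and work with joint continuity in place of uniform convergence. Joint continuity can be checked locally. Unlike uniform convergence, it survives composition with any continuous map, so regularization, inversion and square roots need no separate treatment.

The note contributes the following.
\begin{itemize}
\item \textbf{A short proof of the full theorem.} One local observation about averages and two open sets give Theorem~\ref{thm:main}. No result of \cite{CF} is used.
\item \textbf{Drift and diffusion from one test function.} The passage from generator consistency to moment consistency, which the informal theorem needs, is obtained without expanding products of coordinates (Proposition~\ref{prop:moments}).
\item \textbf{Extensions by the same argument.} The proof applies to approximate and non-unique minimizers, and to the energy that is minimized in training (Remarks~\ref{rem:approx} and~\ref{rem:ridge}).
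\end{itemize}

\section{Preliminaries}

We fix notation here. The topological lemma we need is proved in Appendix~\ref{app:prelim}.

\paragraph{Randers Metrics and the FW Action:}
For $b,v\in\R^d$, $\lambda\in\R$ and a symmetric positive definite matrix $D\in\SPD(d)$, put
\begin{equation}\label{eq:Phi}
\Phi(b,D,\lambda,v)\coloneqq\sqrt{v^\top D^{-1}v}\,\sqrt{b^\top D^{-1}b+\lambda^2}-v^\top D^{-1}b .
\end{equation}
For $\lambda>0$ this is a Randers norm in $v$. For $\lambda=0$ it gives the geometric FW action \cite{FW,HV} of a diffusion with drift $b_0$ and diffusion matrix $D$:
\[
S_{\mathrm{FW}}(\gamma)\coloneqq\int_0^1\Phi\bigl(b_0(\gamma),D(\gamma),0,\dot\gamma\bigr)\,\dd t .
\]
The only property of $\Phi$ that we use is its continuity on $\R^d\times\SPD(d)\times\R\times\R^d$.

\paragraph{Fr\'echet Distance:}
For continuous curves, with time rescaled to $[0,1]$, let
\[
\dF(\gamma,\sigma)\coloneqq\inf_{\alpha,\beta}\|\gamma\circ\alpha-\sigma\circ\beta\|_\infty ,
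\]
where $\alpha,\beta$ range over the continuous nondecreasing surjections of $[0,1]$. It is immediate that $\dF$ vanishes on curves that agree up to reparameterization, and that $\dF(\cdot,\sigma)$ is $1$-Lipschitz for the uniform norm.

\section{Related Work}

\paragraph{Geometry from transition graphs.}
The closest work is \cite{CF}, which contains the construction, the theorem and the only earlier proof known to us. We keep two of its observations: polynomials may be cut off to give test functions, and kernel smoothing takes convex combinations of nearby values. The link between generators and local moments is classical \cite[Section~11.2]{SV}. Debaussart-Joniec, Blanchard and Kalogeratos \cite{DBK} recover a different Randers metric from graph operators. Their consistency result concerns the operators, whereas ours concerns minimizing curves.

\paragraph{Minimum-action curves.}
The geometric action and its probabilistic meaning are due to Heymann and Vanden-Eijnden \cite{HV}. Heymann \cite{H} studies the existence of minimizers, and Wan, Yu and Zhai \cite{WYZ} use $\Gamma$-convergence to analyze finite element approximations of the FW action. In our setting the path class is fixed and the coefficients are approximated.

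\paragraph{Convergence of minimizers.}
The gap argument of \cite{CF} is the usual consistency proof for M-estimators \cite[Theorem~5.7]{vdV}. Our tools are also standard. Joint continuity at $N=\infty$ is known as continuous convergence \cite[Chapters~5 and~7]{RW}, and the open-set argument for minimizers is the one behind Berge's maximum theorem \cite{B}. What we add is the observation that joint continuity can be read off directly from the estimates at the nodes, which removes the intermediate stages.

\section{Consistency by Joint Continuity}

\paragraph{Problem formulation.}
For each $N$ we have states $x_1,\dots,x_N\in\R^d$, a row-stochastic matrix $P$ and a time step $\Delta t_N>0$. We handle the two moments as one object, in a space with any fixed norm:
\begin{equation}\label{eq:moments}
\hat A_N(x_i)\coloneqq\frac1{\Delta t_N}\sum_{j}P_{ij}\,q_{x_i}(x_j),
\qquad
q_x(y)\coloneqq\bigl(y-x,\ (y-x)(y-x)^\top\bigr).
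\end{equation}
This estimates $A\coloneqq(b_0,D)$ at the nodes. Kernel smoothing (Definition~\ref{def:kernel}) extends it to a field $A_N=(b_N,D_N)$. Given $\rho_N,\lambda_N>0$, the regularized empirical action of \cite{CF} is
\begin{equation}\label{eq:SN}
S_N(\gamma)\coloneqq\int_0^1\Phi\bigl(b_N(\gamma),\,D_N(\gamma)+\rho_NI,\,\lambda_N,\,\dot\gamma\bigr)\,\dd t .
\end{equation}

\begin{tcolorbox}[colback=black!2,colframe=black!35,boxrule=0.5pt]
\begin{theorem}[Informal \ref{thm:main}]
When $P$ discretizes a diffusion, $S_N$ tends to $S_{\mathrm{FW}}$ uniformly on a compact path class, and its minimizers tend to the FW minimizer in that class. Under the hypotheses of \cite{HV}, a limit that is also the global minimizer is the most probable small-noise transition curve.
\end{theorem}
\end{tcolorbox}

\paragraph{Proof Strategy:}
With $A_\infty=A$ and $\rho_\infty=\lambda_\infty=0$, formula \eqref{eq:SN} gives $S_\infty=S_{\mathrm{FW}}$. Uniqueness of the minimizer $\gamma^*$ means that, at $N=\infty$, every curve is either close to $\gamma^*$ or strictly more expensive. By joint continuity this is an open condition, and by compactness it persists for large $N$. A minimizer is never strictly more expensive, so it is close. The complete proof is in Appendix~\ref{app:theory}.

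\section{Discussion}

The proof dispenses with the moduli of continuity, the uniform control of inverse matrices, the velocity bound and the action gap used in \cite{CF}. It shows that consistency rests on two facts: the smoother averages over shrinking neighborhoods, and the metric depends continuously on the moments.

As in the original theorem, consistency of the graph is a hypothesis, the path class is compact, and no rate is asserted. The final clause of the theorem is a statement about the limiting diffusion that explicitly assumes the hypotheses of \cite[Proposition~2.3]{HV}. Like \cite{CF}, we apply that proposition there and do not reprove it. Neither convergence claim depends on it.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI model.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Tube lemma {\cite[Lemma~26.8]{M}}]\label{lem:tube}
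Let $X$ be a topological space, $p\in X$, and $Z$ a compact space. An open subset of $X\times Z$ that contains $\{p\}\times Z$ contains $W\times Z$ for some neighborhood $W$ of $p$.
\end{lemma}
\begin{proof}
Cover $\{p\}\times Z$ by finitely many open boxes $W_k\times Z_k$ inside the set, with $p\in W_k$, and take $W=\bigcap_kW_k$.
\end{proof}

In particular, if $g:X\times[0,1]\to\R^m$ is continuous, then $x\mapsto g(x,\cdot)$ is continuous for the uniform norm: apply the lemma to $\{(x,t):\|g(x,t)-g(p,t)\|<\varepsilon\}$. Hence $\int_0^1g(x,t)\,\dd t$ is continuous in $x$.

\section{Theoretical Contributions}\label{app:theory}

Throughout, $K\subset K^+$ are compact subsets of $\R^d$, the fields $b_0$ and $D$ are continuous on $K^+$, and $D$ is symmetric. All arguments are deterministic. For random samples they apply to each realization that satisfies the assumptions.

\paragraph{Drift and diffusion at the nodes.}
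The formal theorem starts from the following condition.

\begin{assumption}[Nodewise consistency]\label{ass:node}
$\max_{x_i\in K^+}\|\hat A_N(x_i)-A(x_i)\|\to0$ as $N\to\infty$.
\end{assumption}

To cover the informal theorem too, we derive it from consistency of the generators
\[
L_Nf(x_i)\coloneqq\frac1{\Delta t_N}\sum_jP_{ij}\bigl(f(x_j)-f(x_i)\bigr),
\qquad
Lf\coloneqq b_0^\top\nabla f+\tfrac12\Tr(D\nabla^2f).
\]

\begin{proposition}[Moments from the generator]\label{prop:moments}
Suppose that $e_N(f)\coloneqq\max_{x_i\in K^+}|L_Nf(x_i)-Lf(x_i)|\to0$ for every $f\in C_c^\infty(\R^d)$, and that for large $N$ all transitions from $K^+$ end in a fixed compact set $K'\supset K^+$. Then Assumption~\ref{ass:node} holds.
\end{proposition}
\begin{proof}
For large $N$, multiplying $f$ by a smooth cutoff equal to $1$ near $K'$ does not change $e_N(f)$. So $e_N(f)\to0$ for every monomial $f$. Since $e_N$ is a seminorm, the convergence is uniform on any family of polynomials of degree at most two with bounded coefficients. The entries of $q_x$, $x\in K^+$, form such a family, and entrywise $L_Nq_{x_i}(x_i)=\hat A_N(x_i)$ and $Lq_{x_i}(x_i)=A(x_i)$.
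\end{proof}

\paragraph{Extension to the state space.}
We use the smoother of \cite{CF}.

\begin{definition}[Kernel extension]\label{def:kernel}
Let $h:[0,\infty)\to[0,\infty)$ be continuous, supported in $[0,1]$ and positive near $0$. Let $\eta_N\to0$ be positive bandwidths with $\sup_{x\in K}\min_{x_i\in K^+}\|x-x_i\|=o(\eta_N)$. For $x\in K$, with sums over the nodes in $K^+$, set
\[
w_{i,N}(x)\coloneqq\frac{h(\|x-x_i\|^2/\eta_N^2)}{\sum_jh(\|x-x_j\|^2/\eta_N^2)},
\qquad
A_N(x)=\bigl(b_N(x),D_N(x)\bigr)\coloneqq\sum_iw_{i,N}(x)\hat A_N(x_i).
\]
\end{definition}

The density condition makes the denominator positive on $K$ for all $N$ from some $N_0$ on. For these $N$ the field $A_N$ is continuous, and $A_N(x)$ is a convex combination of values $\hat A_N(x_i)$ with $\|x_i-x\|\le\eta_N$. By \eqref{eq:moments}, $D_N(x)$ is positive semidefinite.

\paragraph{Freidlin--Wentzell theory.}
This paragraph concerns only the last clause of the theorem. Fix endpoints $z_0,z_1$, and let
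\[
\dd Y^\kappa_t=b_0(Y^\kappa_t)\,\dd t+\sqrt{2\kappa}\,D(Y_t^\kappa)^{1/2}\,\dd W_t,\qquad Y_0^\kappa=z_0 .
\]
Write $\tau_\delta$ for the first time at which $\|Y^\kappa_t-z_1\|\le\delta$. Let (HV) denote the hypotheses of \cite[Proposition~2.3]{HV} for this diffusion, which \cite[Theorem~18]{CF} adopts by reference. They include uniqueness of the global minimizer $\gamma^*$ of $S_{\mathrm{FW}}$ from $z_0$ to $z_1$ and of the time-constrained minimizers, along with compactness and convergence conditions. In the form recorded in \cite[Appendix~B]{CF}, that proposition states that (HV) implies
\begin{equation}\label{eq:HV}
\lim_{\substack{\delta\to0^+\\T\to T^*}}\ \liminf_{\kappa\to0}\
\mathbb P\Bigl(\dF\bigl(Y^\kappa|_{[0,\tau_\delta]},\gamma^*\bigr)<\varepsilon\Bigm|\tau_\delta\le T\Bigr)=1
\qquad\text{for every }\varepsilon>0 .
\end{equation}
Here $T^*=\int_0^1\|\dot\gamma^*\|_{D(\gamma^*)^{-1}}/\|b_0(\gamma^*)\|_{D(\gamma^*)^{-1}}\,\dd t$, with $\|u\|_G^2=u^\top Gu$. Property \eqref{eq:HV} is what is meant by calling $\gamma^*$ the asymptotically most probable transition curve.

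\paragraph{Convergence of actions and minimizers.}
It remains to specify the curves.

\begin{assumption}[Compact path class]\label{ass:paths}
$\Gamma=\{\gamma_\theta:\theta\in\Theta\}$ is a nonempty family of $C^1$ curves $[0,1]\to K$ from $z_0$ to $z_1$, the space $\Theta$ is compact, and $(\theta,t)\mapsto(\gamma_\theta(t),\dot\gamma_\theta(t))$ is continuous.
\end{assumption}

The class in \cite{CF} also carries a constraint $\|\dot\gamma_\theta\|_\infty\le M$. This selects a closed, hence compact, subset of $\Theta$, so that class is covered.

\begin{theorem}[Consistency; {\cite[Theorem~18]{CF}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:node} and~\ref{ass:paths} hold and that $D$ is positive definite on $K$. Define $S_N$ by \eqref{eq:SN} and Definition~\ref{def:kernel}, with positive $\rho_N,\lambda_N\to0$, and let $\gamma_N^*$ minimize $S_N$ over $\Gamma$. Then:
\begin{enumerate}
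\item $\sup_{\gamma\in\Gamma}|S_N(\gamma)-S_{\mathrm{FW}}(\gamma)|\to0$.
\item If the minimizer $\gamma^*$ of $S_{\mathrm{FW}}$ over $\Gamma$ is unique up to reparameterization, then $\dF(\gamma_N^*,\gamma^*)\to0$.
\end{enumerate}
If moreover this $\gamma^*$ is the global minimizer and \textup{(HV)} holds, then $\gamma_N^*$ converges to the asymptotically most probable transition curve.
\end{theorem}

\begin{proof}
Give $\Nb=\{N_0,N_0+1,\dots\}\cup\{\infty\}$ the metric $|1/N-1/N'|$, where $1/\infty=0$. Put $A_\infty=A$ and $\rho_\infty=\lambda_\infty=0$, so that $S_\infty=S_{\mathrm{FW}}$.

\emph{Joint continuity.} We claim that $(N,x)\mapsto A_N(x)$ is continuous on $\Nb\times K$. Finite $N$ are isolated, so we need only consider a point $(\infty,y)$. Let $B$ be an open ball centered at $A(y)$. If $N$ is large and finite and $x$ is near $y$, every node with $w_{i,N}(x)>0$ is near $y$, because $\|x_i-y\|\le\eta_N+\|x-y\|$. By continuity of $A$ at $y$ and Assumption~\ref{ass:node}, all the corresponding values $\hat A_N(x_i)$ then lie in $B$. Since $B$ is convex, it contains $A_N(x)$. It also contains $A_\infty(x)$ for $x$ near $y$, which proves the claim.

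The matrix $D_N(x)+\rho_NI$ is positive definite at every point of $\Nb\times K$. The integrand of $S_N(\gamma_\theta)$ is therefore a composition of continuous functions of $(N,\theta,t)$. By Appendix~\ref{app:prelim}, $S_N(\gamma_\theta)$ is continuous on $\Nb\times\Theta$, so in particular minimizers exist. Likewise $\theta\mapsto\gamma_\theta$ is continuous for the uniform norm, so $\dF(\gamma_\theta,\sigma)$ is continuous in $\theta$ for each curve $\sigma$.

\emph{Two open sets.} Fix $\varepsilon>0$. The set
\[
U=\bigl\{(N,\theta):\ |S_N(\gamma_\theta)-S_\infty(\gamma_\theta)|<\varepsilon\bigr\}
\]
is open and contains $\{\infty\}\times\Theta$. By Lemma~\ref{lem:tube} it contains $\{N\}\times\Theta$ for all large $N$. This is claim~1. The set
\[
V=\bigl\{(N,\theta):\ S_N(\gamma_\theta)>S_N(\gamma^*)\ \text{ or }\ \dF(\gamma_\theta,\gamma^*)<\varepsilon\bigr\}
\]
is open as well, and contains $\{\infty\}\times\Theta$ by the uniqueness of $\gamma^*$. So it too contains $\{N\}\times\Theta$ for all large $N$. The minimizer $\gamma_N^*$ cannot satisfy the first alternative, so $\dF(\gamma_N^*,\gamma^*)<\varepsilon$. This is claim~2.

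The last clause is claim~2 combined with \eqref{eq:HV}.
\end{proof}

\begin{remark}[Approximate and non-unique minimizers]\label{rem:approx}
Let $\Gamma^*$ be the set of all minimizers of $S_{\mathrm{FW}}$ over $\Gamma$, and fix $\gamma^*\in\Gamma^*$. Suppose that $\gamma_N\in\Gamma$ satisfies $S_N(\gamma_N)\le\min_\Gamma S_N+a_N$, where $a_N\to0\eqqcolon a_\infty$. Define $V$ by the condition that $S_N(\gamma_\theta)>S_N(\gamma^*)+a_N$ or $\dF(\gamma_\theta,\sigma)<\varepsilon$ for some $\sigma\in\Gamma^*$. This set is again open and contains $\{\infty\}\times\Theta$. Hence $\inf_{\sigma\in\Gamma^*}\dF(\gamma_N,\sigma)\to0$.
\end{remark}

\begin{remark}[Fixed ridge and energy]\label{rem:ridge}
If $\rho_N\to\rho_\infty>0$ and $\lambda_N\to\lambda_\infty$, then claim~1 and Remark~\ref{rem:approx} hold, with the same proofs, for the corresponding limit $S_\infty$, and $D$ need only be positive semidefinite. This contains \cite[Remark~19]{CF}. They also hold with any continuous function in place of $\Phi$, such as the energy density $\Phi^2$ used to train the interpolants in \cite{CF}.
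\end{remark}

\end{document}
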